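# Strong Coordination with a Cribbing Encoder: A Larger Inner Bound and Exact Regions for a Class of Sources and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders use a multiple-access channel (MAC) so that a decoder with side information can simulate a prescribed memoryless channel acting on their sources. Each encoder shares rate-limited randomness with the decoder, and Encoder 1 sees the channel input of Encoder 2 non-causally. Ramachandran, Oechtering and Skoglund gave an inner bound for this problem. We enlarge it, and show that their bound can overestimate the required link capacity by an unbounded factor. We then prove that the new bound is the exact rate region when the sources are conditionally independent given the side information and the MAC is deterministic, with an output that reveals the cribbed input. Both randomness rates are finite, and the auxiliary alphabets are bounded. The MAC may also be noisy if the randomness rate of Encoder 1 reaches an explicit threshold. For the same sources and deterministic links without cribbing, the method removes the earlier assumption that one rate is unlimited. Boundary cases use $n+o(n)$ channel uses for $n$ source symbols.

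## I. Introduction

In *strong coordination* [1], the nodes of a network must produce sequences whose joint law approaches a given i.i.d. law in total variation. For one noiseless link, the trade-off between communication and shared randomness is known [2]. Haddadpour et al. [3] replaced the link by a noisy channel and gave inner bounds, including one for the MAC. For two noiseless links, Kurri et al. [4] found the optimal rates when the sources are conditionally independent given the side information and one randomness rate is unlimited. Bounds for general sources appear in [5].

Ramachandran, Oechtering and Skoglund [6] allowed one encoder to crib from the other, in the sense of [7]. Their Theorem 1 is an inner bound with cribbing. Their Theorem 2 is an exact result without cribbing, for deterministic links, conditionally independent sources and one unlimited rate. A version with secrecy is studied in [8]. To our knowledge, no matching converse has been given in the presence of cribbing.

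**Main Contributions.**

- We derive an inner bound for general sources and MACs (Theorem 1) that contains [6, Theorem 1]. The gain can be unbounded (Proposition 1).
- We prove a matching converse for conditionally independent sources and MACs whose output reveals the cribbed input (Theorem 2). It covers all rate pairs if the MAC is deterministic, and all pairs with $R_{01}\ge H(Y|X_1,X_2,W)$ otherwise.
- As a by-product, we extend [6, Theorem 2] to two finite rates (Theorem 3). This lets us compute exactly how much shared randomness cribbing saves in an example (Proposition 2).

The scheme uses the binning method of [9], as do [3] and [6]. Letting one encoder decode the other's description is an idea of Kaspi and Berger [10]. The common auxiliary variable in our converse, and its binning against the source of Encoder 1, are modelled on the rate-distortion problem with a helper of Permuter, Steinberg and Weissman [11]. Our cardinality argument builds on the successive reduction in [4].

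## II. System Model

All alphabets are finite, logarithms are binary, and rounding of $2^{nR}$ is ignored. Write $S=(X_1,X_2,W,Y)$, and let $q$ be the target p.m.f. of $S$. The sources and side information $(X_1^n,X_2^n,W^n)$ are i.i.d. with law $q_{X_1X_2W}$. Encoder $j$ and the decoder share $K_j$, uniform on $[1:2^{nR_{0j}}]$. The variables $K_1$, $K_2$ and $(X_1^n,X_2^n,W^n)$ are independent.

The MAC $p(\tilde y|\tilde x_1,\tilde x_2)$ is memoryless. To exclude degenerate cases, we assume that $|\tilde{\mathcal X}_2|\ge2$ and that the channel law depends on $\tilde x_1$.

**Definition 1.** A code with $n$ source symbols and $m$ channel uses consists of randomized maps
$$p(\tilde x_2^m|x_2^n,k_2),\qquad p(\tilde x_1^m|x_1^n,k_1,\tilde x_2^m),\qquad p(y^n|k_1,k_2,w^n,\tilde y^m).$$
In a code *without cribbing*, the second map does not depend on $\tilde x_2^m$.

**Definition 2.** A nonnegative pair $(R_{01},R_{02})$ is *achievable* if some sequence of codes has $n\to\infty$, $m/n\to1$ and $\|p_{S^n}-q^{\otimes n}\|_1\to0$. The closure of the set of achievable pairs is $\mathcal R^{\rm crib}$ with cribbing and $\mathcal R$ without it.

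The model in [6] has $m=n$. Our converses cover that case, and we say when our codes can be taken with $m=n$. Some slack is unavoidable when a communication constraint holds with equality. For instance, let $Y=X_1$ take three values and have entropy exactly one bit. With a binary link and $m=n$, the least error probability tends to $1/2$, by the central limit theorem.

## III. Main Results

In the test channel of [6], Encoder 1 depends on Encoder 2 only through the symbol $\tilde X_2$. We add a layer $V$ that Encoder 1 decodes from the whole cribbed block and its own source. Consider p.m.f.s
$$q(x_1,x_2,w)\,p(t)\,p(v,u_2,\tilde x_2|x_2,t)\,p(u_1,\tilde x_1|x_1,\tilde x_2,v,t)\,p(\tilde y|\tilde x_1,\tilde x_2)\,p(y|v,u_1,u_2,w,\tilde y,t).\tag{1}$$
Put $Z=(W,\tilde Y,T)$ and $h=H(V|X_1,\tilde X_2,T)$. For $j=1,2$, define
$$\begin{aligned}
a_1&=H(U_1|V,X_1,\tilde X_2,T), & a_2&=H(V,U_2|X_2,T)-h,\\
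b_j&=H(U_j|V,U_{3-j},Z), & b_{12}&=H(U_1,U_2|V,Z)+[H(V|Z)-h]^+,\\
c_0&=H(V|S,T)-h, & c_j&=H(V,U_j|S,T)-h,\\
c_{12}&=H(V,U_1,U_2|S,T)-h.
\end{aligned}$$

**Theorem 1 (Inner Bound with Cribbing).** A nonnegative pair $(R_{01},R_{02})$ lies in $\mathcal R^{\rm crib}$ if some p.m.f. (1), under which $S$ has law $q$ and is independent of $T$, satisfies for $j=1,2$
$$\begin{align}
c_0&\ge0,\tag{2a}\\
a_j&\ge b_j,\tag{2b}\\
a_1+a_2&\ge b_{12},\tag{2c}\\
R_{0j}&\ge\max\{b_j,\ b_{12}-a_{3-j}\}-c_j,\tag{2d}\\
R_{01}+R_{02}&\ge b_{12}-c_{12}.\tag{2e}
\end{align}$$
One may take $m=n$ if (2b) and (2c) are strict and either $c_0>0$ or $h=0$.

For constant $V$ we have $h=c_0=0$, and (2b)–(2e) are the eight inequalities of [6, Theorem 1], written with entropies. The proof is in Section V.

The bound stated in [8, Theorem 4] lets $U_1$ depend on $U_2$, but has no condition enabling Encoder 1 to learn $U_2^n$. Such a condition is needed, since otherwise $U_1=U_2=Y=X_2$ would carry a uniform ternary source through a binary input $\tilde X_2$. We therefore use [6] as the benchmark.

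For the exact results, assume $I(X_1;X_2|W)=0$. Let $\mathcal P$ be the set of p.m.f.s
$$q(x_1,x_2,w)\,p(v,u_2|x_2)\,p(u_1|x_1,v)\,p(y|v,u_1,u_2,w).\tag{3}$$
Each of them satisfies
$$I(X_1;V,X_2|W)=0,\qquad I(U_1,X_1;U_2,X_2|V,W)=0.\tag{4}$$
Define
$$\begin{gathered}
J=I(V;S|X_1),\qquad L=I(V;X_2|X_1),\qquad \alpha_j=I(U_j;X_j|V,W),\\
\beta_j=I(U_j;S|V,W),\qquad \beta_{12}=I(U_1,U_2;S|V,W).
\end{gathered}$$
With $N=|\mathcal X_1||\mathcal X_2||\mathcal W||\mathcal Y|$, let $\mathcal P_q$ consist of the members of $\mathcal P$ for which $S$ has law $q$ and
$$|\mathcal V|\le N+7,\qquad |\mathcal U_1|,|\mathcal U_2|\le(N+1)(N+2).\tag{5}$$

Say that the MAC *reveals* $\tilde X_2$ if some function $g$ has $g(\tilde y)=\tilde x_2$ whenever $p(\tilde y|\tilde x_1,\tilde x_2)>0$.

**Theorem 2 (Exact Region with Cribbing).** Let $I(X_1;X_2|W)=0$, and let the MAC reveal $\tilde X_2$. Let $R_{01},R_{02}\ge0$, and suppose that the MAC is deterministic or that $R_{01}\ge H_q(Y|X_1,X_2,W)$. Then $(R_{01},R_{02})\in\mathcal R^{\rm crib}$ if and only if
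$$\begin{align}
C_1&\ge\alpha_1,\tag{6a}\\
C_2&\ge L+\alpha_2,\tag{6b}\\
C_2&\ge J,\tag{6c}\\
R_{02}&\ge J+\beta_2-C_2,\tag{6d}\\
R_{01}&\ge J+\beta_1-C_1-C_2,\tag{6e}\\
R_{01}+R_{02}&\ge J+\beta_{12}-C_1-C_2\tag{6f}
\end{align}$$
for some member of $\mathcal P_q$ and some input law $p(\tilde x_1,\tilde x_2)$, where $C_1=I(\tilde X_1;\tilde Y|\tilde X_2)$ and $C_2=H(\tilde X_2)$. One may take $m=n$ if (6a)–(6c) are strict.

No shared randomness helps in (6c), because the two encoders have none in common. On the other hand, $C_2$ appears in (6e): spare capacity of Encoder 2 can carry random bits that replace part of $K_1$.

For achievability, take the channel inputs independent of the variables in (3). Apply Theorem 1 with constant $T$ and with $(V,\tilde X_2)$, $(U_1,\tilde X_1)$, $U_2$ as auxiliaries. Then $h=H(V|X_1)$. The revealing property and (4) give $H(V,\tilde X_2|Z)=H(V|W)\le h$ and $b_{12}=b_1+b_2$. Substitution yields
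$$\begin{aligned}
a_1-b_1&=C_1-\alpha_1, & b_1-c_1&=J+\beta_1-C_1-C_2,\\
a_2-b_2&=C_2-L-\alpha_2, & b_2-c_2&=J+\beta_2-C_2,\\
c_0&=C_2-J, & b_{12}-c_{12}&=J+\beta_{12}-C_1-C_2.
\end{aligned}$$
Since $b_{12}=b_1+b_2$, (2b) implies (2c) and makes the maximum in (2d) equal to $b_j$. Thus (6) implies (2).

The converse is in Section VI. For conditionally independent sources and *any* MAC, it also shows that (6) is necessary once $R_{01}$ is replaced by $R_{01}+H(\tilde Y|\tilde X_1,\tilde X_2)$. We do not determine $\mathcal R^{\rm crib}$ outside the hypotheses of Theorem 2.

The same method applies when cribbing is absent.

**Theorem 3 (Exact Region without Cribbing).** Let $I(X_1;X_2|W)=0$, and let the MAC consist of independent links $p(\tilde y_j|\tilde x_j)$ of capacities $C_j>0$. Let $R_{01},R_{02}\ge0$. For each $j$, suppose that link $j$ is deterministic or that $R_{0j}\ge H_q(Y|X_1,X_2,W)$. Then $(R_{01},R_{02})\in\mathcal R$ if and only if some member of $\mathcal P_q$ with $V$ independent of $S$ satisfies, for $j=1,2$,
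$$C_j\ge\alpha_j,\qquad R_{0j}\ge\beta_j-C_j,\qquad R_{01}+R_{02}\ge\beta_{12}-C_1-C_2.\tag{7}$$

The settings of [6, Theorem 2] and [4, Theorem 3] correspond to deterministic links with $R_{02}\to\infty$. Achievability is essentially that of [3] and [4]. The added part is the converse with two finite rates (Section VII).

## IV. Examples: The Gains from Decoding and from Cribbing

In both examples $W$ is constant and $\tilde Y=(\tilde X_1,\tilde X_2)$. We write $h_b$ for binary entropy and $\mathsf e$ for an erasure. The first example is a sparse variant of the selection problem in [6].

**Example 1.** Fix $k\ge5$. Let $X_1=(D_1,\dots,D_k)$ have independent components, each uniform on $\{0,1\}^k$. Let $X_2=B\in\{0,\dots,k\}$ be independent of $X_1$, with $P(B=b)=1/(2k^2)$ for $b\ge1$. The target is $Y=D_B$, where $D_0=\mathsf e$. The input $\tilde X_2$ is binary.

**Proposition 1.** In Example 1, $(0,0)\in\mathcal R^{\rm crib}$ whenever $|\tilde{\mathcal X}_1|\ge2$, even with $m=n$. The region of [6, Theorem 1] is empty unless $\log|\tilde{\mathcal X}_1|\ge k/4$.

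*Proof.* Take uniform inputs, $V=B$, $U_1=Y$ and constant $U_2$. Then $\alpha_1=\beta_1=\beta_{12}=\frac12$ and $\alpha_2=\beta_2=0$. Also
$$J=L=h_b\Big(\frac1{2k}\Big)+\frac{\log k}{2k}<0.71.$$
So (6) holds strictly at $(0,0)$. The second assertion is proved in Appendix A. ∎

**Example 2.** Let $X_1,X_2$ be independent and uniform on $\{0,1\}^2$, and let $E\sim\mathrm{Bern}(1/4)$ be independent of them. The target is $Y=(X_1,X_2)$ if $E=1$, and $Y=\mathsf e$ otherwise. Both channel inputs are binary.

**Proposition 2.** In Example 2,
$$\begin{aligned}
\mathcal R&=\{R_{01},R_{02}\ge h_b(\tfrac14)-\tfrac12,\quad R_{01}+R_{02}\ge h_b(\tfrac14)\},\\
\mathcal R^{\rm crib}&=\{R_{01}\ge0,\quad R_{02}\ge1-\tfrac12\log3\}.
\end{aligned}$$
Thus cribbing lowers the least total shared randomness from about $0.811$ to about $0.208$ bits per symbol.

*Proof.* Without cribbing, take $V$ constant and obtain $U_1,U_2$ by erasing $X_1,X_2$ independently with probability $1/2$. Output $(U_1,U_2)$ if neither is erased, and $\mathsf e$ otherwise. Then $\alpha_j=1$, $\beta_j=\frac12+h_b(\frac14)$ and $\beta_{12}=2+h_b(\frac14)$. Apply (7).

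With cribbing, let $V\sim\mathrm{Bern}(1/3)$ be independent of the sources. Put $U_j=X_j$ if $V=1$, and $U_j=\mathsf e$ otherwise. If $V=1$, output $(U_1,U_2)$ with probability $3/4$. In all other cases output $\mathsf e$. Then $L=0$, $J=\frac43-\frac12\log3$, $\alpha_j=\beta_j=\frac23$ and $\beta_{12}=\frac43$. Apply (6) with $C_1=C_2=1$.

The converses are in Appendix B. ∎

## V. Proof of Theorem 1

We use the following facts about random binning.

**Lemma 1** ([9, Theorem 1 and Lemma 1]). Let $(A_1,\dots,A_k,O)$ be an i.i.d. source. Bin each $A_l^n$ uniformly and independently at rate $r_l$.

1. Suppose $\sum_{l\in\mathcal I}r_l<H(A_{\mathcal I}|O)$ for all nonempty $\mathcal I$. Then the expected $\ell_1$ distance between the law of $(O^n,\text{bin indices})$ and the product of $p_{O^n}$ with the uniform law tends to zero.
2. Suppose $\sum_{l\in\mathcal I}r_l>H(A_{\mathcal I}|A_{\mathcal I^c},O)$ for all nonempty $\mathcal I$. Then a Slepian–Wolf decoder recovers all the $A_l^n$ from $O^n$ and the indices, with expected error probability tending to zero.

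Since the region is closed, we may assume that (2d) and (2e) are strict. We first treat the case in which (2b) and (2c) are strict and either $c_0>0$ or $h=0$. Lower-case letters denote length-$n$ sequences, and indices of rate zero are omitted.

**Random Binning Protocol.** Draw all variables i.i.d. from (1). Give $V^n$ a bin index $F_0$ of rate $r_0$. Give $(V^n,U_j^n)$ a bin index $(K_j,F_j)$ of total rate $\rho_j$, where $K_j$ has rate $\min\{\rho_j,R_{0j}\}$ and $F_j$ has rate $[\rho_j-R_{0j}]^+$.

For a fixed binning, the resulting law $P$ can be generated from $(t,x_1,x_2,w)$ as follows.

1. Draw $(f_0,k_2,f_2)$ from $P(\cdot|x_2,t)$.
2. Draw $(v,u_2,\tilde x_2)$ from $P(\cdot|x_2,t,f_0,k_2,f_2)$.
3. Draw $(k_1,f_1)$ from $P(\cdot|x_1,\tilde x_2,v,t)$.
4. Draw $(u_1,\tilde x_1)$ from $P(\cdot|x_1,\tilde x_2,v,t,k_1,f_1)$.
5. Draw $\tilde y$ from the MAC.
6. Draw $y$ from the memoryless channel $p(\cdot|v,u_1,u_2,w,\tilde y,t)$.

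Conditional laws on null events are defined arbitrarily.

**Random Coding Protocol.** Temporarily give all three nodes $T^n$ and a uniform triple $F=(F_0,F_1,F_2)$. Modify the procedure in three ways.

- In steps 1 and 3, the indices are uniform and independent of everything drawn earlier. They are read from $F$ and the shared randomness.
- In step 4, $v$ is replaced by its Slepian–Wolf estimate from $(x_1,\tilde x_2,t,f_0)$.
- In step 6, $(v,u_1,u_2)$ is replaced by its Slepian–Wolf estimate from $(w,\tilde y,t)$ and all the indices.

Now Encoder 2 can perform step 2, Encoder 1 can perform step 4, and the decoder can perform step 6. Call the resulting law $\hat P$.

**Analysis of Rate Constraints.** Put $\mu_j=\min\{a_j,R_{0j}+c_j\}$. By (2b) and (2d), $\mu_j>b_j$. Moreover $\mu_1+\mu_2>b_{12}$. Three of the four cases are (2c) and (2d). The fourth follows from (2e), because submodularity of entropy gives $c_1+c_2\ge c_{12}+c_0\ge c_{12}$.

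Since $b_1+b_2\le b_{12}$, we can choose $\rho_j\in(b_j,\mu_j)$ with
$$b_{12}<\rho_1+\rho_2<R_{01}+R_{02}+c_{12}.$$
If $h=0$, take $r_0=0$. Otherwise take $r_0$ slightly above $h$, so that $h<r_0<H(V|S,T)$. In either case we may assume
$$\rho_1<H(U_1|V,X_1,\tilde X_2,T),\qquad r_0+\rho_2<H(V,U_2|X_2,T),\tag{8}$$
$$r_0+\sum_{j\in\mathcal I}(\rho_j-R_{0j})<H(V,U_{\mathcal I}|S,T),\qquad\emptyset\ne\mathcal I\subseteq\{1,2\}.\tag{9}$$

Replace the steps of $P$ by those of $\hat P$ one at a time, starting with the last. This bounds $\|P-\hat P\|_1$ by the sum of the $\ell_1$ distances between corresponding kernels, each averaged under $P$. Each term vanishes in expectation over the binning:

- For steps 1 and 3, use Lemma 1(1) and (8). If $F_0$ is present, use also $r_0<H(V|S,T)\le H(V|X_2,T)$.
- For step 4, the distance is at most twice the probability that Encoder 1 misestimates $V^n$. This vanishes because $r_0>h$ or $h=0$.
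- For step 6, the distance is at most twice the error probability of the decoder. Lemma 1(2) applies to $V$, $(V,U_1)$, $(V,U_2)$, with the first omitted if $r_0=0$. Indeed $\rho_j>b_j$, while $\rho_1+\rho_2>b_{12}$ gives
$$\rho_1+\rho_2>H(U_1,U_2|V,Z),\qquad r_0+\rho_1+\rho_2>H(V,U_1,U_2|Z).$$

Hence $\mathbb E\|P-\hat P\|_1\to0$.

Next apply Lemma 1(1) to the components of $F$ of positive rate, with $O=(S,T)$. Its conditions follow from (9) and the choice of $r_0$. As $S$ and $T$ are independent, the triangle inequality gives
$$\mathbb E\big\|\hat P_{S^nT^nF}-q^{\otimes n}\,p_T^{\otimes n}\,p_F^{\rm unif}\big\|_1\to0.$$
The two laws have the same $(T^n,F)$ marginal. So for some binning and some value $(t,f)$, the distance $\|\hat P_{S^n|t,f}-q^{\otimes n}\|_1$ is at most this expectation. Fixing these choices gives a code with $m=n$.

**Boundary Case.** Suppose now that (2a)–(2c) merely hold. Take $\ell$ independent copies of (1), and one further channel use with independent uniform inputs $\tilde X_1^*,\tilde X_2^*$. Use $(V^\ell,\tilde X_2^*)$, $(U_1^\ell,\tilde X_1^*)$ and $U_2^\ell$ as auxiliaries. Put
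$$\lambda=H(\tilde X_1^*),\qquad\kappa_1=I(\tilde X_1^*;\tilde Y^*|\tilde X_2^*)>0,\qquad\kappa_2=H(\tilde X_2^*)>0.$$
Each quantity in (2) becomes $\ell$ times its old value, plus the following increment.

| $a_1$ | $a_2,c_0,c_2$ | $b_1$ | $b_2$ | $b_{12}$ | $c_1,c_{12}$ |
|---|---|---|---|---|---|
| $\lambda$ | $\kappa_2$ | $\lambda-\kappa_1$ | $0$ | at most $\lambda-\kappa_1+\kappa_2$ | $\lambda+\kappa_2$ |

Thus (2a)–(2c) become strict, and (2d)–(2e) hold with rates $\ell R_{0j}$. The case already proved gives codes with $m/n=1+1/\ell$. Letting $\ell$ grow slowly with $n$ completes the proof. ∎

## VI. Converse Proof of Theorem 2

Take a sequence of codes with rates $R_{0j}+o(1)$, $m/n\to1$ and $\epsilon=\|p_{S^n}-q^{\otimes n}\|_1\to0$. Let $Q$ be uniform on $[1:n]$ and independent of all variables of the code. The subscript $\sim i$ denotes all coordinates except $i$. Put
$$\mathbf X=(X_1,X_2),\qquad\Omega=(Q,W_{\sim Q},X_{1,Q+1}^n).$$
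The first lemma is a form of a standard estimate; compare [2] and [6, Lemma 1].

**Lemma 2.** We have $I(Q,S_{\sim Q};S_Q)\to0$. For every tuple $G$ of variables of the code,
$$\begin{align}
I(G;S^n|W^n)&\ge nI(G,\Omega;S_Q|W_Q)-o(n),\tag{10}\\
I(G;\mathbf X^n|W^n)&\ge nI(G,\Omega;\mathbf X_Q|W_Q).\tag{11}
\end{align}$$

*Proof.* For each $i$, $\|p_{S^n}-p_{S_{\sim i}}\times q\|_1\le2\epsilon$. So the conditional law of $S_Q$ given $(Q,S_{\sim Q})$ is within $2\epsilon$ of $q$ on average. Entropy is bounded and continuous, so both $H(S_Q|Q,S_{\sim Q})$ and $H(S_Q)$ tend to $H_q(S)$. This proves the first claim.

By the chain rule,
$$\tfrac1nI(G;S^n|W^n)=I(G,Q,W_{\sim Q},S_{Q+1}^n;S_Q|W_Q)-I(Q,W_{\sim Q},S_{Q+1}^n;S_Q|W_Q).$$
The last term is at most $I(Q,S_{\sim Q};S_Q)$, which gives (10). With $\mathbf X$ in place of $S$ it is zero, which gives (11). ∎

The second lemma bounds the alphabets. The difficulty is that $\beta_2$ is not linear under a reweighting of $U_1$, and vice versa. We avoid it by treating two corner points separately.

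**Lemma 3.** Let $p\in\mathcal P$, and let $d_1\ge\beta_1$, $d_2\ge\beta_2$ and $d_1+d_2\ge\beta_{12}$. Then some $p'\in\mathcal P$ satisfies (5) and $\beta_j'\le d_j$ for $j=1,2$, and has the same law of $S$ and the same $J,L,\alpha_1,\alpha_2,\beta_{12}$ as $p$. If $V$ is independent of $X_2$ under $p$, it remains so under $p'$.

*Proof.* We use the fact that $k$ linear equations with a nonnegative solution have one with at most $k$ nonzero entries. Note also that, by (4), every member of $\mathcal P$ has
$$\beta_1+\beta_2\le\beta_{12}.\tag{12}$$

Condition on $V=v$. Multiply the joint law by a weight $\phi(u_1)\ge0$ that preserves the law of $S$ and the three quantities
$$H(X_1|W,U_1),\qquad H(S|W,U_1),\qquad H(S|W,U_1,U_2).$$
These are $N+3$ linear equations in $\phi$, solved by $\phi\equiv1$. So $N+3$ values of $U_1$ suffice. Since the law of $X_1$ is preserved, $\phi(u_1)p(u_1|x_1,v)$ is again a conditional p.m.f. Hence (3) still holds, and $\alpha_2$ is unchanged.

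Next reweight $U_2$ in the same way, preserving the law of $(U_1,S)$ and the quantities $H(X_2|W,U_2)$ and $H(S|W,U_1,U_2)$. This leaves at most $N(N+3)+2=(N+1)(N+2)$ values.

Doing this for every $v$ gives $p^{(1)}\in\mathcal P$ with the original law of $(V,S)$ and the original $\alpha_1,\alpha_2,\beta_1,\beta_{12}$. By (12), its value of $\beta_2$ is at most $\beta_{12}-\beta_1$. Reducing $U_2$ first gives, symmetrically, a p.m.f. $p^{(2)}$.

By hypothesis, $(d_1,d_2)$ dominates a point
$$\theta(\beta_1,\ \beta_{12}-\beta_1)+(1-\theta)(\beta_{12}-\beta_2,\ \beta_2),\qquad\theta\in[0,1].$$
Mix $p^{(1)}$ and $p^{(2)}$ with weights $\theta$ and $1-\theta$, and append the mixing variable to $V$. That variable is independent of the old $(V,S)$, so $J$ and $L$ are unchanged. The other five quantities are averaged, so now $\beta_j\le d_j$.

Finally reweight $V$, preserving the law of $S$, the entropies $H(S|X_1,V)$ and $H(X_2|X_1,V)$, and $\alpha_1,\alpha_2,\beta_1,\beta_2,\beta_{12}$. These are $N+7$ linear equations. The form (3) survives because the law of $X_2$ is preserved. No step changes the conditional laws of $X_2$ given $V$, which proves the last claim. ∎

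**Auxiliary variables.** Let $M=\tilde X_2^m$ and $G_1=(K_1,\tilde Y^m)$. The code induces the law
$$\Big[\prod_{l=1}^nq(w_l)q(x_{1l}|w_l)q(x_{2l}|w_l)\Big]\,p(\tilde x_2^m,k_2|x_2^n)\,p(g_1|x_1^n,\tilde x_2^m)\,p(y^n|g_1,k_2,w^n).$$
Set $S=S_Q$ and
$$V=(Q,M,W^{Q-1},X_{1,Q+1}^n),\qquad U_1=G_1,\qquad U_2=(K_2,W_{Q+1}^n).$$

To check (3), fix $Q=i$ and sum out $x_1^{i-1}$, $x_{2,\sim i}$ and $y_{\sim i}$. What remains is $q(x_{1i},x_{2i},w_i)$ times the three factors
$$\begin{gathered}
\prod_{l\ne i}q(w_l)\prod_{l>i}q(x_{1l}|w_l)\sum_{x_{2,\sim i}}p(\tilde x_2^m,k_2|x_2^n)\prod_{l\ne i}q(x_{2l}|w_l),\\
\sum_{x_1^{i-1}}p(g_1|x_1^n,\tilde x_2^m)\prod_{l<i}q(x_{1l}|w_l),\qquad\qquad p(y_i|g_1,k_2,w^n).
\end{gathered}$$
They have the forms $p(v,u_2|x_{2i})$, $p(u_1|x_{1i},v)$ and $p(y_i|v,u_1,u_2,w_i)$. So the single-letter law lies in $\mathcal P$, and its $S$-marginal is within $\epsilon$ of $q$.

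Put $\Delta=I(V;W|X_1)$. From (3) and (4),
$$J=\Delta+I(V;S|W),\qquad L=\Delta+I(V;X_2|W).\tag{13}$$
Evaluate $C_1$, $C_2$ and $\nu=H(\tilde Y|\tilde X_1,\tilde X_2)$ under the input law averaged over the $m$ channel uses. Then
$$H(M)\le mC_2,\qquad H(\tilde Y^m|M)\le m(C_1+\nu),\qquad H(\tilde Y^m|M,\tilde X_1^m)=m\nu.\tag{14}$$

**Rate constraints.** Since $K_1$ is independent of $(X_1^n,M,K_2,W^n)$, (14) gives
$$\begin{aligned}
mC_1&\ge I(\tilde Y^m;X_1^n|M,K_1,K_2,W^n)=I(G_1;X_1^n|M,K_2,W^n)\\
&=\sum_iI(G_1;X_{1i}|M,K_2,W^n,X_{1,i+1}^n)\\
&=nI(U_1;X_1|V,U_2,W)=n\alpha_1.
\end{aligned}$$
The last equality is by (4). This is (6a) up to $o(1)$.

The Markov chain $M-W^n-X_1^n$ and the i.i.d. property give
$$I(M;W^n)\ge I(M;W^n|X_1^n)=\sum_iI(M,W^{i-1},X_{1,\sim i};W_i|X_{1i})\ge n\Delta.$$
Therefore
$$H(M|W^n)\le mC_2-n\Delta.\tag{15}$$
By (11) and the independence of $K_2$ from $(\mathbf X^n,W^n)$,
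$$H(M|W^n)\ge I(M,K_2;\mathbf X^n|W^n)\ge nI(V,U_2;X_2|W).$$
With (13) and (15), this is (6b) up to $o(1)$.

Now use $H(G|W^n)\ge I(G;S^n|W^n)$ and (10), with $G$ equal in turn to $M$, $(M,K_2)$, $(M,G_1)$ and $(M,G_1,K_2)$. By (14) and (15),
$$\begin{aligned}
C_2-\Delta&\ge I(V;S|W)-o(1),\\
R_{02}+C_2-\Delta&\ge I(V,U_2;S|W)-o(1),\\
R_{01}+C_1+\nu+C_2-\Delta&\ge I(V,U_1;S|W)-o(1),\\
R_{01}+R_{02}+C_1+\nu+C_2-\Delta&\ge I(V,U_1,U_2;S|W)-o(1).
\end{aligned}$$
By (13), these are (6c)–(6f) up to $o(1)$, with $R_{01}+\nu$ in place of $R_{01}$. For a deterministic MAC, $\nu=0$.

If instead $R_{01}\ge H_q(Y|\mathbf X,W)$, use (3) and (4) to write
$$\begin{aligned}
J+\beta_1\le J+\beta_{12}&=\alpha_1+(L+\alpha_2)+I(V,U_1,U_2;Y|\mathbf X,W)\\
&\le C_1+C_2+R_{01}+o(1).
\end{aligned}$$
This gives (6e) and (6f) directly.

**Passage to the limit.** In either case, (6) holds after adding some $\delta_n\to0$ to each left-hand side. Put
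$$d_1=R_{01}+C_1+C_2-J+\delta_n,\qquad d_2=R_{02}+C_2-J+\delta_n.$$
Then $d_j\ge\beta_j$. Adding the relaxed (6c) and (6f) gives $d_1+d_2\ge\beta_{12}$. By Lemma 3, the same relaxed inequalities hold with alphabets satisfying (5).

Along a subsequence, the kernels in (3) and the input law converge. In the limit $S$ has law $q$, and (6) holds by continuity. For an arbitrary MAC, the same step applies with $R_{01}+\nu$ in place of $R_{01}$. ∎

## VII. Proof of Theorem 3

**Achievability.** Use the construction of Section V with no common layer. Let $V$ play the role of $T$, and take $(U_j,\tilde X_j)$ as auxiliaries, with capacity-achieving inputs independent of each other and of the variables in (3). Step 4 then ignores $\tilde x_2$, so no cribbing occurs. We have $h=0$, $b_{12}=b_1+b_2$ and
$$a_j-b_j=C_j-\alpha_j,\qquad b_j-c_j=\beta_j-C_j,\qquad b_{12}-c_{12}=\beta_{12}-C_1-C_2.$$
So (7) implies (2). Grouping $\ell$ source symbols with $\ell+1$ channel uses makes (2b) and (2c) strict. Then let $\ell\to\infty$.

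**Converse.** Take $S=S_Q$, $V=(Q,W_{\sim Q})$ and $U_j=G_j=(K_j,\tilde Y_j^m)$. The encoders and links contribute the factor $p(g_1|x_1^n)p(g_2|x_2^n)$. Summing out $x_{1,\sim i}$ and $x_{2,\sim i}$ as before gives (3), with $V$ independent of $(\mathbf X,W)$. By Lemma 2, $J\to0$. By (11),
$$mC_j\ge I(\tilde Y_j^m;\mathbf X^n|K_j,W^n)=I(G_j;\mathbf X^n|W^n)\ge n\alpha_j.$$

If link $j$ is deterministic, then $H(G_j)\le n(R_{0j}+C_j)+o(n)$, so (10) gives $\beta_j\le R_{0j}+C_j+o(1)$. If both links are deterministic, (10) with $G=(G_1,G_2)$ gives the sum constraint up to $o(1)$.

If $R_{0j}\ge H_q(Y|\mathbf X,W)$, the constraint on $R_{0j}$ and the sum constraint follow, up to $o(1)$, from
$$\beta_j\le\alpha_j+H(Y|\mathbf X,W),\qquad\beta_{12}\le\alpha_1+\alpha_2+H(Y|\mathbf X,W).$$

Apply Lemma 3 with $d_j=R_{0j}+C_j+o(1)$, and pass to a convergent subsequence. The limit lies in $\mathcal P_q$ and satisfies (7). In it, $V$ is independent of $X_1$ and $J=0$, so $V$ is independent of $S$. ∎

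## References

[1] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[2] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[3] F. Haddadpour, M. H. Yassaee, M. R. Aref and A. Gohari, "When is it possible to simulate a DMC channel from another?" in *IEEE Information Theory Workshop*, 2013.

[4] G. R. Kurri, V. Ramachandran, S. R. B. Pillai and V. M. Prabhakaran, "Multiple access channel simulation," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

[5] T. A. Atif, A. Padakandla and S. S. Pradhan, "Source coding for synthesizing correlated randomness," arXiv:2004.03651.

[6] V. Ramachandran, T. J. Oechtering and M. Skoglund, "Multi-terminal strong coordination over noisy channels with encoder co-operation," arXiv:2501.12227.

[7] F. Willems and E. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, 1985.

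[8] V. Ramachandran, T. J. Oechtering and M. Skoglund, "Multi-terminal strong coordination subject to secrecy constraints," arXiv:2411.14123.

[9] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[10] A. H. Kaspi and T. Berger, "Rate-distortion for correlated sources with partially separated encoders," *IEEE Trans. Inf. Theory*, vol. 28, no. 6, 1982.

[11] H. Permuter, Y. Steinberg and T. Weissman, "Two-way source coding with a helper," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

## Appendix A: Converse Part of Proposition 1

A point in the region of [6, Theorem 1] requires a p.m.f. (1) with constant $V$, the correct target law, and
$$I(U_1;U_2,\tilde Y|T)\ge I(U_1;X_1,\tilde X_2|T).$$
Let $\Gamma=(T,\tilde X_2)$. Given $\Gamma$, the source $X_1$ is uniform, and $(X_1,U_1,\tilde X_1)$ is independent of $(B,U_2)$. The constraint therefore reads $I(U_1;\tilde X_1|\Gamma)\ge I(U_1;X_1|\Gamma)$. Hence
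$$I(U_1,\tilde X_1;X_1|\Gamma)\le I(U_1;\tilde X_1|\Gamma)+H(\tilde X_1|U_1,\Gamma)\le\log|\tilde{\mathcal X}_1|.\tag{16}$$

Fix $\Gamma=(t,x)$, and let $\mathcal B_{t,x}$ be the set of $b\ge1$ of positive conditional probability. For such a $b$, choose $u_2$ with $P(b,u_2|t,x)>0$. Given $(t,x,b,u_2,u_1,\tilde x_1)$, the output $Y$ is independent of $X_1$ and equals $D_b$. So $D_b$ is conditionally constant. The conditional law of $X_1$ does not involve $(b,u_2)$, so $D_b$ is a function of $(U_1,\tilde X_1)$ given $\Gamma=(t,x)$. It follows that
$$I(U_1,\tilde X_1;X_1|\Gamma=(t,x))\ge k|\mathcal B_{t,x}|.$$

Put $\sigma_x=P(\tilde X_2=x,B\ne0|T=t)$. Then $\sigma_0+\sigma_1=1/(2k)$, $|\mathcal B_{t,x}|\ge2k^2\sigma_x$, and $P(\tilde X_2=x|T=t)\ge\sigma_x$. So for every $t$,
$$I(U_1,\tilde X_1;X_1|\tilde X_2,T=t)\ge2k^3(\sigma_0^2+\sigma_1^2)\ge k^3(\sigma_0+\sigma_1)^2=k/4.$$
With (16), this proves the claim. ∎

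## Appendix B: Converse Proof of Proposition 2

**Without cribbing.** Take a p.m.f. from Theorem 3. Let $E_j$ indicate that the conditional law of $X_j$ given the realized $(U_j,V)$ is a point mass. Given $(V,U_1,U_2)$, the variables $X_1,X_2,Y$ are independent. An unerased output is therefore possible only if both sources are determined, so $E\le E_1E_2$.

Let $\pi_j(v)=P(E_j=1|V=v)$. The indicators $E_1,E_2$ are independent given $V$, and $V$ is independent of $E$. So $\pi_1(v)\pi_2(v)\ge\frac14$, and hence $\pi_1(v)+\pi_2(v)\ge1$. On the other hand, $1\ge\alpha_j\ge2\,\mathbb E\pi_j(V)$. These inequalities force $\pi_j\equiv\frac12$, $\alpha_j=1$ and $E=E_1E_2$ almost surely.

Consequently $\beta_{12}=2+h_b(\frac14)$. Since $E=0$ whenever $E_j=0$,
$$\beta_j=1+h_b(\tfrac14)-H(E|U_j,V,X_1,X_2)\ge\tfrac12+h_b(\tfrac14).$$
Substitution in (7) gives the stated constraints.

**With cribbing.** Take a p.m.f. from Theorem 2, and put $G=(V,U_2)$. Since $V$ is independent of $X_1$ and $C_2\le1$, (6d) gives
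$$R_{02}+1\ge I(G;S)\ge I(G;X_2,E).$$

By (3), $X_2$ and $Y$ are independent given $G$. Let $s=P(E=1|G=g)$. If $s>0$, then $g$ determines $X_2$, and
$$H(X_2,E|G=g)=h_b(s)\le s\log\tfrac43+(1-s)\log4=2-s\log3.$$
If $s=0$, the bound $H(X_2,E|G=g)\le2-s\log3$ holds as well. Averaging over $g$ gives
$$I(G;X_2,E)\ge h_b(\tfrac14)+\tfrac14\log3=2-\tfrac12\log3.$$
Hence $R_{02}\ge1-\frac12\log3$. ∎
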